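\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\epsilon}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{thm}[dfn]{Theorem}

\title{\bf Convex surrogates under a hard margin:\\ the exact number of outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many real outputs a convex surrogate loss needs for multiclass classification when the most probable class leads by a hard margin $\de$. For every large enough number of classes, the answer is exactly $\lceil 1/\de\rceil-1$. The lower bound covers all convex losses and all decoders. The upper bound halves the dimension given by known constructions, is attained by a smooth and strongly convex loss, and comes with exponential learning rates.
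\end{abstract}

\section{Introduction}

Convex methods for classification fit a vector-valued function and then decode it into a class. Each coordinate is one more function to learn and to store, so the number of coordinates matters when classes are many. With $T$ classes, the simplex code \cite{mroueh} uses $T-1$ of them, and no convex loss with fewer is consistent for all distributions \cite{ra}. The proof of this last fact relies on classes that are exactly tied.

Ties are what a \emph{hard margin} excludes. Vigogna, Meanti, De Vito and Rosasco \cite{vigogna} assume that the best class leads every other by at least $\de$ in conditional probability. Working with the simplex code, they show that the margin removes the regularization bias and makes the error decay exponentially, as it does for two classes \cite{kb,at}. Their error decomposition has one more term, the cost of replacing the 0-1 loss by a surrogate. They set it to zero by Fisher consistency, without using the margin. This suggests a question: \emph{if the margin is used on that term too, how far can the code be shrunk?}

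Some sufficient dimensions are known. If one class has probability above $1/2$, binary codes with $\lceil\log_2T\rceil$ coordinates are enough \cite{rta}, and other polytopes are studied under conditions of this type in \cite{nueve}. The closest result is by Agarwal and Agarwal \cite{aa}, who estimate equally spaced quantiles of the label. Their surrogate has about $\log T$ coordinates, but their argument works for any number $k$ of quantiles, and finds the best class when $\de>2/(k+1)$. A bound of about $2/\de$, free of $T$, should therefore be credited to them. Relaxed consistency has recently been considered for other target losses as well \cite{zhang}. On the other side, the lower bounds for the 0-1 loss in \cite{ra,ffw} concern consistency with no margin, and we know of none in terms of $\de$.

We prove that the least dimension is $\lceil1/\de\rceil-1$ as soon as $T$ exceeds an explicit threshold. Thus, under a margin $\de$, any number of classes can be handled with as many outputs as the simplex code uses for $\lceil1/\de\rceil$ classes. For $\de=1/10$, nine outputs always suffice, and eight never do once $T\ge190$. For every $T$ and $\de$ we find the dimension up to an absolute factor. The main new ingredient is a loss whose coordinates act in sequence, each one computing a median with weights chosen by the previous ones. Such a loss can be made smooth and strongly convex, so that exponential rates survive the compression.

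Section~\ref{sec:setting} defines the dimension under study. Section~\ref{sec:analysis} develops the tools for the two bounds, and then states and proves the main results. A small case is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} lists what is left open.

\paragraph{Notation.}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $w_i$ for the $i$-th coordinate of $w$, and $\partial_i$ for the derivative in $w_i$. Smooth means $C^\infty$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

\section{Setting}\label{sec:setting}

Let $(X,Y)$ be a random pair with values in $\xx\times\yy$, where $\xx\subset\R^d$, $\yy=\{1,\dots,T\}$ and $T\ge2$. The numbering of the classes is arbitrary. Let $\Delta$ be the set of probability vectors on $\yy$, and define $p(x)\in\Delta$ by $p(x)_y=\P\{Y=y\mid X=x\}$. The risk $\rr(c)=\P\{c(X)\ne Y\}$ takes its least value $\rr_*$ at the Bayes rule $c_*$, which picks a largest entry of $p(x)$. For $0<\de<1$, set
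$$
 \Delta_\de(y)=\{p\in\Delta:\ p_y\ge p_j+\de\ \text{ for all } j\ne y\}.
$$
The \emph{hard-margin condition} of \cite{vigogna} reads
\begin{equation}\label{eq:hard}
 p(X)\in\Delta_\de(c_*(X))\quad\text{almost surely}.
\end{equation}

A \emph{convex surrogate of dimension $k$} consists of a nonempty convex set $C\subset\R^k$, a loss $\ell:C\times\yy\to[0,\infty)$ that is convex in its first argument, and an arbitrary decoder $D:C\to\yy$. A function $f:\xx\to C$ has surrogate risk $\rr_\ell(f)=\E\ell(f(X),Y)$, and gives the classifier $Df=D\circ f$. The \emph{inner risk} is
$$
 \Phi(p,w)=\sum_{y\in\yy}p_y\,\ell(w,y),\qquad p\in\Delta,\ w\in C .
$$
We take the usual notion of calibration \cite{ra}, and require it only where \eqref{eq:hard} allows $p(X)$ to be.

\begin{dfn}\label{def:cons}
A convex surrogate is \emph{$\de$-consistent} if, for every $y\in\yy$ and $p\in\Delta_\de(y)$,
$$
 \inf_{w\in C:\ D(w)\ne y}\Phi(p,w)>\inf_{w\in C}\Phi(p,w).
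$$
We denote by $k(T,\de)$ the least dimension of a $\de$-consistent convex surrogate.
\end{dfn}

This is a minimal demand. If it fails at $p$, consider the problem with $p(x)=p$ for all $x$. It satisfies \eqref{eq:hard}, yet some sequence of constant functions drives $\rr_\ell$ to its infimum while keeping $\rr-\rr_*\ge\de$.

Clearly $k(T,\de)\ge1$. Also $k(T,\de)\le T-1$, as shown by the square loss with the simplex code \cite{mroueh,vigogna}.

We call a loss \emph{regular} if $C=\R^k$, each $\ell(\cdot,y)$ is smooth, and $\mu I\preceq\nabla^2\ell(w,y)\preceq\mu'I$ for all $w,y$ and some constants $0<\mu\le\mu'$. In this case $\Phi(p,\cdot)$ has a unique minimizer $h(p)$, which is smooth in $p$ by the implicit function theorem, and
\begin{equation}\label{eq:strong}
 \Phi(p,w)-\Phi(p,h(p))\ge\tfrac\mu2\|w-h(p)\|^2 .
\end{equation}
The surrogate risk is then minimized by the \emph{target function} $f_\ell(x)=h(p(x))$.

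\section{Analysis}\label{sec:analysis}

We first show that a loss of small dimension must confuse two problems with different Bayes classes. We then find a triangular system of $k$ equations that locates the Bayes class under margin $1/(k+1)$. Finally, we prove that any such system can be solved, to arbitrary accuracy, by minimizing a single regular loss. The main results follow by putting these facts together.

\subsection{Problems with a common minimizer}

A convex loss of dimension $k$ cannot tell apart the distributions in a certain affine subspace of codimension at most $k$. This observation is due to \cite{ra}; see also \cite{ffw}. We give a short proof that does not need minimizers to exist.

\begin{lem}\label{lem:flat}
For every convex surrogate of dimension $k$, there are vectors $g_1,\dots,g_T\in\R^k$ with $\sum_yg_y=0$, and a sequence $w^{(n)}\in C$, such that
$$
 \Phi(p,w^{(n)})\to\inf_{w\in C}\Phi(p,w)\qquad\text{for every } p\in\Delta \text{ with } \sum_yp_yg_y=0 .
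$$
\end{lem}
\begin{proof}
Passing to the affine hull of $C$, we may assume that $C$ has an interior point. Extend $\ell$ by $+\infty$ outside $C$, and set
$$
 V(z_1,\dots,z_T)=\inf_{w\in\R^k}\sum_y\ell(w+z_y,y),\qquad z_y\in\R^k .
$$
The function $V$ is convex, non-negative, and finite near $0$. Hence it has a subgradient $(g_1,\dots,g_T)$ at $0$. Since $V(z,\dots,z)=V(0)$ for all $z$, we have $\sum_yg_y=0$. For all $z_1,\dots,z_T\in C$,
$$
 \sum_y\ell(z_y,y)\ge V(z_1,\dots,z_T)\ge V(0)+\sum_y\langle g_y,z_y\rangle .
$$
Therefore the numbers $b_y=\inf_{z\in C}\,(\ell(z,y)-\langle g_y,z\rangle)$ are finite, and $\sum_yb_y\ge V(0)$.

Choose $w^{(n)}$ with $\sum_y\ell(w^{(n)},y)\to V(0)$. The $T$ quantities $\ell(w^{(n)},y)-\langle g_y,w^{(n)}\rangle-b_y$ are non-negative, and their sum tends to $V(0)-\sum_yb_y\le0$. So each of them tends to zero. If $\sum_yp_yg_y=0$, then
$$
 \Phi(p,w)=\sum_yp_y\big(\ell(w,y)-\langle g_y,w\rangle\big)\ge\sum_yp_yb_y
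$$
for all $w\in C$, and the right-hand side is the limit of $\Phi(p,w^{(n)})$.
\end{proof}

The subspace in Lemma~\ref{lem:flat} passes through the uniform distribution. To use it under a margin, we must travel along it until one class stands well above the others. The next lemma gives the directions. Its proof uses the trace bound for the rank that goes back to Fan and Hoffman \cite{fh}.

\begin{lem}\label{lem:spike}
Let $N\subset\R^T$ be a linear subspace of codimension at most $r$, where $r\ge1$ and $t=(T-1)/r-1>0$. Then, for at least two indices $y$, there is $v\in N$ with
$$
 v_y\ge t,\qquad |v_j|\le1\quad\text{for all } j\ne y .
$$
\end{lem}
\begin{proof}
Let $B$ be the set of indices for which no such $v$ exists. We may assume that $B$ is nonempty. For $y\in B$, the linear program
$$
 t_y=\max\{v_y:\ v\in N,\ |v_j|\le1\text{ for all } j\ne y\}
$$
is feasible and bounded, so its value is attained and $0\le t_y<t$. By duality, there is $a^y\in N^\perp$ with $a^y_y=1$ and $\sum_{j\ne y}|a^y_j|=t_y$.

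Let $A$ be the $T\times T$ matrix whose $y$-th row is $a^y/(1+t_y)$ for $y\in B$, and zero otherwise. Its rows lie in $N^\perp$, so it has at most $r$ nonzero eigenvalues, counted with multiplicity. Its rows have absolute sum at most $1$, so its eigenvalues have modulus at most $1$. Hence
$$
 \frac{|B|}{1+t}<\sum_{y\in B}\frac1{1+t_y}=\operatorname{tr}A\le r ,
$$
that is, $|B|<T-1$.
\end{proof}

\subsection{A chain of medians}\label{sec:chain}

Throughout this subsection we fix $k\ge1$ and $\de=1/(k+1)$.

The idea is to cut the ordered classes into blocks of probability about $2\de$. The best class either is split by a cut, or fills more than half of a block and is its median. Cuts and medians thus provide $k$ candidates, but no coordinates are left to compare them. We make the medians do the comparison. Each block receives two extra classes with double weight: the previous median, on its left, and the class at the next cut, on its right. The margin is just enough for the best class to win the first round it enters, and all later ones. The running candidate is in the spirit of the majority vote of \cite{bm}, and the threshold $1/(k+1)$ is familiar from counting frequent elements \cite{mg}.

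\paragraph{Unknowns.}
Let $m=\lceil k/2\rceil$. We name the coordinates of $w\in\R^k$ as
$$
 w=\begin{cases}(s_1,\dots,s_{m-1},u_1,\dots,u_m)&\text{if } k=2m-1,\\ (s_0,s_1,\dots,s_{m-1},u_1,\dots,u_m)&\text{if } k=2m.\end{cases}
$$
The $s_j$ are the \emph{cuts} and the $u_j$ are the \emph{medians}. We set $s_0=-\infty$ if $k$ is odd, and in both cases $u_0=s_0$ and $s_m=+\infty$.

\paragraph{Parameters.}
Let $P_0=\de+(1-\de)/T$, and fix $\beta$ with $2\de/P_0<\beta<2$. Since $P_0>\de$, this is possible, and both $\beta P_0$ and $(2-\beta)P_0+\beta\de$ exceed $2\de=1-(k-1)\de$. We can therefore fix $\ga\in(0,\de)$ such that
\begin{equation}\label{eq:gamma}
 1-(k-1)\ga<\min\{\beta P_0,\ (2-\beta)P_0+\beta\de\}.
\end{equation}
The levels of the cuts are
$$
 \tau_j=(k+1-2m+2j)\ga\quad(0\le j<m),\qquad\tau_m=1 .
$$
Thus $\tau_0=0$ for $k$ odd, and $\tau_0=\ga$ for $k$ even. The block masses $M_j=\tau_j-\tau_{j-1}$ equal $2\ga$ for $1\le j<m$, while $M_m=1-(k-1)\ga$. We put $\beta_j=2$ for $j<m$, and $\beta_m=\beta$.

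\paragraph{Equations.}
Fix three smooth functions on $\R$:
\begin{itemize}
\item a non-decreasing $G$, equal to $0$ on $(-\infty,-\frac18]$ and to $1$ on $[\frac18,\infty)$;
\item a bump $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $(-\frac12,\frac12)$;
\item the function $\psi(x)=e^{1-1/x}$ for $x>0$, with $\psi(x)=0$ for $x\le0$.
\end{itemize}
Note that $\psi(1)=1$, and $0<\psi(x)\le x$ for $x>0$. We extend $G$ and $\chi$ to $\pm\infty$ by continuity. In round $j=1,\dots,m$, class $y$ has the weight
\begin{equation}\label{eq:weights}
 \omega_j(y)=\psi\big(G(s_j-y)-G(s_{j-1}-y)\big)+\beta_j\,\chi(u_{j-1}-y)+\beta_j\,\chi(s_j-y),
\end{equation}
which is non-negative for every $w\in\R^k$. Given $p\in\Delta$, consider the system
\begin{align}
 \sum_yp_y\,\big(G(s_j-y)-\tau_j\big)&=0\qquad(0\le j\le m),\label{eq:cuts}\\
 \sum_yp_y\,\omega_j(y)\big(2G(u_j-y)-1\big)&=0\qquad(1\le j\le m).\label{eq:medians}
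\end{align}
For an infinite cut, \eqref{eq:cuts} holds automatically. This leaves one equation for each coordinate of $w$.

\begin{lem}\label{lem:chain}
If $p\in\Delta_\de(y_*)$, then every solution of \eqref{eq:cuts}--\eqref{eq:medians} satisfies $|u_m-y_*|<\frac18$.
\end{lem}
\begin{proof}
Let $P=p_{y_*}$ and $a=\max_{y\ne y_*}p_y$, so that $a\le P-\de$. From $1\le P+(T-1)(P-\de)$ we get $P\ge P_0$. We have $2P-2a\ge2\de>2\ga$ and $2P-\beta a\ge(2-\beta)P_0+\beta\de$. Together with \eqref{eq:gamma}, this gives
\begin{equation}\label{eq:slack}
 M_j+\beta_ja<2P\quad(1\le j\le m),\qquad M_m<\beta P .
\end{equation}

The levels $\tau_j$ are strictly increasing, hence so are the cuts, by \eqref{eq:cuts}. The numbers $G(s_j-y)-G(s_{j-1}-y)$ therefore lie in $[0,1]$, and their average under $p$ is $M_j>0$. It follows that the first term of \eqref{eq:weights}, which we call the \emph{block term}, has average in $(0,M_j]$. Each of the two \emph{bump terms} is nonzero for at most one class.

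Split the weighted mass of round $j$ into
$$
 L_j=\sum_{y<y_*}p_y\,\omega_j(y),\qquad W_j=P\,\omega_j(y_*),\qquad R_j=\sum_{y>y_*}p_y\,\omega_j(y).
$$
If $u_j\ge y_*+\frac18$, the left-hand side of \eqref{eq:medians} is at least $L_j+W_j-R_j$. If $u_j\le y_*-\frac18$, it is at most $L_j-W_j-R_j$. Thus
\begin{equation}\label{eq:sides}
 R_j<L_j+W_j\ \Longrightarrow\ u_j<y_*+\tfrac18,\qquad
 L_j<W_j+R_j\ \Longrightarrow\ u_j>y_*-\tfrac18 .
\end{equation}
Say that a cut or a median \emph{hits} if its distance from $y_*$ is less than $\frac18$. By \eqref{eq:sides}, $u_j$ hits whenever $W_j>\max\{L_j,R_j\}$.

\emph{Step 1: if $1\le j\le m$ and $u_{j-1}$ or $s_j$ hits, then $u_j$ hits.}
The corresponding bump term equals $\beta_j$ at $y_*$ and vanishes at all other classes, so $W_j\ge\beta_jP$. If $j<m$, the block term and the other bump term give
$$
 L_j+R_j\le M_j+2a<2P\le W_j
$$
by \eqref{eq:slack}. If $j=m$, the other bump term is zero because $s_m=+\infty$, and $L_m+R_m\le M_m<\beta P\le W_m$.

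Recalling that $u_0=s_0$, we conclude that $u_m$ hits as soon as some cut or some median does.

\emph{Step 2: if no cut hits, then some median hits.}
We cannot have $s_0\ge y_*+\frac18$, since \eqref{eq:cuts} would then give $\tau_0\ge P>\ga$. Hence there is $i\in\{1,\dots,m\}$ with
$$
 s_{i-1}\le y_*-\tfrac18,\qquad s_i\ge y_*+\tfrac18 .
$$
We claim that $u_j<y_*+\frac18$ for $0\le j<i$. This holds for $u_0=s_0$. Let $1\le j<i$, and suppose it holds for $u_{j-1}$. Since also $s_{j-1}<s_j<y_*$, all three terms of $\omega_j(y)$ vanish for $y\ge y_*+1$. So $R_j=0$, while $L_j+W_j>0$ thanks to the block term. The claim now follows from \eqref{eq:sides}.

In round $i$, the block term equals $\psi(1)=1$ at $y_*$. Thus $W_i\ge P$, and the block term contributes at most $M_i-P$ to $L_i+R_i$. By the claim, the bump at $u_{i-1}$ does not contribute to $R_i$. Since $s_i>y_*$, the bump at $s_i$ does not contribute to $L_i$. Using \eqref{eq:slack}, we obtain
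$$
 \max\{L_i,R_i\}\le M_i-P+\beta_ia<P\le W_i ,
$$
and $u_i$ hits.
\end{proof}

\subsection{From triangular systems to convex losses}

The system \eqref{eq:cuts}--\eqref{eq:medians} has a triangular Jacobian, so it is not in general the gradient of a risk. It describes statistics that are computed one after the other, as in conditional elicitation \cite{ekt}. We merge the stages by giving them rapidly decreasing weights, a classical device in lexicographic optimization. The point is that the same weights make the sum jointly convex.

\begin{lem}\label{lem:convex}
Let $r>0$. For $i=1,\dots,k$ and $y\in\yy$, let $e_i(\cdot,y)$ be a smooth function on $\R^k$ such that
\begin{enumerate}
\item[\textnormal{(i)}] $e_i(w,y)$ depends only on $w_1,\dots,w_i$, and is non-decreasing in $w_i$;
\item[\textnormal{(ii)}] $e_i(w,y)\le0$ when $w_i=-r$, and $e_i(w,y)\ge0$ when $w_i=r$.
\end{enumerate}
Then, for every $\eps>0$, there is a regular loss on $\R^k$ such that, for all $p\in\Delta$,
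$$
 h(p)\in[-r,r]^k,\qquad\max_i\Big|\sum_yp_y\,e_i(h(p),y)\Big|<\eps .
$$
\end{lem}
\begin{proof}
Let $E_i(\cdot,y)$ be the primitive of $e_i(\cdot,y)$ in the variable $w_i$ that vanishes at $w_i=0$. It is smooth and depends only on $w_1,\dots,w_i$. For $0<t<1$, define
$$
 \ell_t(w,y)=\sum_{j=1}^kt^{4j}\Big(E_j(w,y)+\frac t2\,w_j^2\Big).
$$
Let $\rho=r\sqrt k$. All the $O(\cdot)$ terms below are uniform in $y$ and in $\|w\|\le2\rho$, as $t\to0$.

Let $S$ be the diagonal matrix with entries $t^{-2i}$. The term $E_j$ contributes $t^{4j-2i-2l}\,\partial_i\partial_lE_j$ to the entry $(i,l)$ of $S(\nabla^2\ell_t)S$. This vanishes unless $j\ge\max\{i,l\}$. In that case the exponent is at least $2$, except when $i=l=j$. Hence
$$
 S(\nabla^2\ell_t)S=\operatorname{diag}(\partial_1e_1,\dots,\partial_ke_k)+tI+O(t^2).
$$
By (i), for small $t$ the Hessian of each $\ell_t(\cdot,y)$ is positive definite on $\|w\|\le2\rho$.

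Similarly, for the gradient,
\begin{equation}\label{eq:grad}
 t^{-4i}\,\partial_i\ell_t(w,y)=e_i(w,y)+tw_i+O(t^4).
\end{equation}
By (ii), for small $t$ this is positive on the face $w_i=r$ of the cube $[-r,r]^k$, and negative on the face $w_i=-r$. So, for every $p\in\Delta$, the minimum of $\sum_yp_y\ell_t(\cdot,y)$ over the cube is attained at an interior point $w(p)$, where the gradient vanishes. By \eqref{eq:grad},
$$
 \max_i\Big|\sum_yp_y\,e_i(w(p),y)\Big|\le tr+O(t^4).
$$
Fix $t$ so small that the preceding statements hold and this bound is less than $\eps$.

It remains to modify $\ell_t$ away from the cube. Let $\zeta$ be smooth, compactly supported, and equal to $1$ on a neighborhood of $\{\|w\|\le2\rho\}$. Let $\theta$ be smooth and convex on $[0,\infty)$, with $\theta=0$ on $[0,\rho]$ and $\theta''=1$ on $[2\rho,\infty)$. The eigenvalues of the Hessian of $\theta(\|w\|)$ are among $\theta''(\|w\|)$ and $\theta'(\|w\|)/\|w\|$. They are non-negative and bounded, and they stay away from zero for $\|w\|\ge2\rho$. Therefore, taking first $A$ and then $A'$ large enough,
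$$
 \ell(w,y)=\zeta(w)\,\ell_t(w,y)+A\,\theta(\|w\|)+A'
$$
is a non-negative regular loss. It equals $\ell_t+A'$ on the cube, so $w(p)$ is a critical point of its inner risk, and $h(p)=w(p)$.
\end{proof}

\begin{prop}\label{prop:loss}
For every $T\ge2$ and $k\ge1$, there is a regular loss on $\R^k$ such that
\begin{equation}\label{eq:last}
 |h(p)_k-y|<\tfrac18\qquad\text{for all } y\in\yy \text{ and } p\in\Delta_{1/(k+1)}(y).
\end{equation}
With the decoder $D$ that returns a class nearest to $w_k$, this loss is $\de$-consistent for every $\de\ge1/(k+1)$.
\end{prop}
\begin{proof}
Define $e_i(w,y)=G(s_j-y)-\tau_j$ if $w_i$ is the cut $s_j$, and $e_i(w,y)=\omega_j(y)(2G(u_j-y)-1)$ if $w_i$ is the median $u_j$. The weights $\omega_j(y)$ are smooth and non-negative, and involve only coordinates that precede $u_j$. Hence the assumptions of Lemma~\ref{lem:convex} hold with $r=T+1$.

Consider the compact set
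$$
 \bigcup_{y\in\yy}\ \Delta_{1/(k+1)}(y)\times\big\{w\in[-r,r]^k:\ |w_k-y|\ge\tfrac18\big\}.
$$
By Lemma~\ref{lem:chain}, the continuous function $(p,w)\mapsto\max_i|\sum_jp_je_i(w,j)|$ does not vanish on it, and so has a minimum $\eps>0$ there. The loss given by Lemma~\ref{lem:convex} for this $\eps$ satisfies \eqref{eq:last}.

Now let $\de\ge1/(k+1)$ and $p\in\Delta_\de(y)\subset\Delta_{1/(k+1)}(y)$. If $D(w)\ne y$, then $|w_k-y|\ge\frac12$, so $\|w-h(p)\|\ge\frac38$. Consistency follows from \eqref{eq:strong}.
\end{proof}

The decoder reads only the last coordinate. The other $k-1$ are there to let a convex problem compute it.

\subsection{Main results}

\paragraph{Dimension.}
We can now answer the question of the introduction.

\begin{thm}\label{thm:main}
For every $T\ge2$ and $0<\de<1$,
\begin{equation}\label{eq:main}
 \Big\lfloor\frac{T-1}{\de T+2}\Big\rfloor\ \le\ k(T,\de)\ \le\ \min\Big\{T,\Big\lceil\frac1\de\Big\rceil\Big\}-1 .
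\end{equation}
In particular, $k(T,\de)\asymp\min\{T,1/\de\}$. Moreover, with $k_\de=\lceil1/\de\rceil-1$,
$$
 k(T,\de)=k_\de\qquad\text{for all}\quad T\ge\frac{2k_\de+1}{1-\de k_\de},
$$
and this dimension is attained by a regular loss.
\end{thm}
\begin{proof}
Since $k_\de\ge1$ and $\de\ge1/(k_\de+1)$, Proposition~\ref{prop:loss} gives a regular $\de$-consistent surrogate of dimension $k_\de$. Together with the simplex code, this proves the upper bound.

For the lower bound, suppose that some $\de$-consistent surrogate has dimension $k$ with $k+1\le(T-1)/(\de T+2)$. Take $g_y$ and $w^{(n)}$ from Lemma~\ref{lem:flat}, and let
$$
 N=\Big\{v\in\R^T:\ \sum_jv_j=0,\ \ \sum_jv_jg_j=0\Big\}.
$$
Lemma~\ref{lem:spike} applies with $r=k+1$, and $t\ge\de T+1$. Given an index $y$ and a vector $v$ as in that lemma, put $p_j=(1+v_j)/T$. Then $p\in\Delta$ and $\sum_jp_jg_j=0$. Furthermore,
$$
 p_y-p_j\ge\frac{t-1}T\ge\de\qquad\text{for all } j\ne y ,
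$$
so $p\in\Delta_\de(y)$. Since $w^{(n)}$ is a minimizing sequence for $\Phi(p,\cdot)$, consistency forces $D(w^{(n)})=y$ for all large $n$. This holds for two different indices $y$, a contradiction. Thus $k(T,\de)+1>(T-1)/(\de T+2)$, which gives \eqref{eq:main}.

For the order of magnitude, note that $k(T,\de)<\min\{T,1/\de\}$, while
$$
 2k(T,\de)\ge k(T,\de)+1>\frac{T/2}{3\max\{\de T,1\}}=\frac16\min\{T,1/\de\}.
$$
Finally, $\de k_\de<1$, and the left-hand side of \eqref{eq:main} is at least $k_\de$ when $T(1-\de k_\de)\ge2k_\de+1$.
\end{proof}

The two distributions in the proof give probability at most $2/T$ to every wrong class. So, for large $T$, finding one class of probability about $\de$ among negligible ones already takes as many outputs as the whole hard-margin problem.

\paragraph{Square loss.}
One might hope to keep the square loss and change only the code. A standard packing argument, applied to the shrunken polytopes of \cite{nueve}, shows that the dimension would then grow with $T$.

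\begin{prop}
Let $\ell(w,y)=\|w-v_y\|^2$ on $\R^k$, with arbitrary $v_1,\dots,v_T\in\R^k$. If $\ell$ is $\de$-consistent with some decoder, then $k\ge\log T/\log\frac2{1-\de}$.
\end{prop}
\begin{proof}
Let $\eps=(1-\de)/2$, and let $Q$ be the convex hull of the $v_y$. Every $p$ with $p_y\ge1-\eps$ lies in $\Delta_\de(y)$, and $h(p)=\sum_jp_jv_j$. So the decoder equals $y$ on $(1-\eps)v_y+\eps Q$. These $T$ subsets of $Q$ are thus disjoint. Comparing volumes in the affine hull of $Q$, whose dimension is at most $k$, we get $T\eps^k\le1$.
\end{proof}

\paragraph{Exponential rates.}
We now check that the loss of Proposition~\ref{prop:loss} can be learned with exponentially small error from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The scheme of the first proof is that of \cite{vigogna}; what changes is the number of outputs.

Let $\hh$ be a separable reproducing kernel Hilbert space of real functions on $\xx$, with a measurable kernel such that $K(x,x)\le\ka^2$. We write $\|\cdot\|_\hh$ also for the Hilbert norm of $\hh^k$, so that $\|f(x)\|\le\ka\|f\|_\hh$. For $\la>0$, let $\widehat f_\la$ be the minimizer over $\hh^k$ of
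$$
 \frac1n\sum_{i=1}^n\ell(f(X_i),Y_i)+\la\|f\|_\hh^2 .
$$

\begin{thm}\label{thm:kernel}
Assume \eqref{eq:hard}, and take $\ell$ and $D$ from Proposition~\ref{prop:loss} with $k=\lceil1/\de\rceil-1$. Suppose that $f_\ell$ agrees almost surely with an element of $\hh^k$. Then there are $\la_*,b>0$ such that, for all $0<\la\le\la_*$ and all $n$,
$$
 \E\,\rr(D\widehat f_\la)-\rr_*\le2\exp(-n\la^2/b^2).
$$
\end{thm}
\begin{proof}
Let $f_0$ be the element of least norm in $\hh^k$ that agrees almost surely with $f_\ell$, and let $f_\la$ minimize $\rr_\ell(f)+\la\|f\|_\hh^2$. Comparing $f_\la$ with $f_0$ and using \eqref{eq:strong}, we get
$$
 \|f_\la\|_\hh\le\|f_0\|_\hh,\qquad\tfrac\mu2\,\E\|f_\la(X)-f_0(X)\|^2\le\la\|f_0\|_\hh^2 .
$$
Weak convergence in $\hh^k$ implies pointwise convergence. So every weak limit point of $f_\la$ as $\la\to0$ agrees almost surely with $f_0$ and has no larger norm, hence is $f_0$. The bound on the norms makes the convergence strong. Choose $\la_*$ such that $\ka\|f_\la-f_0\|_\hh\le\frac18$ for $\la\le\la_*$.

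Let $\xi_i=K(\cdot,X_i)\nabla\ell(f_\la(X_i),Y_i)\in\hh^k$. As $\|f_\la(x)\|\le\ka\|f_0\|_\hh$, we have $\|\xi_i\|_\hh\le B$ for some $B>0$ independent of $\la$. The empirical objective is $2\la$-strongly convex. Since $\E\xi_i+2\la f_\la=0$, its gradient at $f_\la$ is $\bar\xi=\frac1n\sum_i(\xi_i-\E\xi_i)$. Hence $\|\widehat f_\la-f_\la\|_\hh\le\|\bar\xi\|_\hh/(2\la)$.

By \cite{pinelis}, the mean of $n$ independent centered vectors of norm at most $2B$ in a separable Hilbert space has norm at least $\eps$ with probability at most $2\exp(-n\eps^2/(8B^2))$. Take $\eps=\la/(2\ka)$ and $b^2=32\ka^2B^2$. Outside an event of probability at most $2\exp(-n\la^2/b^2)$, we obtain $\sup_x\|\widehat f_\la(x)-f_0(x)\|<\frac38$. By \eqref{eq:last}, this implies $D\widehat f_\la(X)=c_*(X)$ almost surely.
\end{proof}

Because $h$ is smooth on all of $\Delta$, the assumption on $f_\ell$ follows from smoothness of the class probabilities, even when some of them vanish. For instance, it holds if $\xx$ is a closed cube, $\hh$ is a Sobolev space of integer order $s>d/2$, and $p(\cdot)$ agrees almost surely with a $C^s$ map from $\xx$ to $\Delta$.

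The constants $\la_*$ and $b$ depend on the distribution and, through the loss, on $T$. For piecewise constant models the dependence on $T$ disappears, and no smoothness is needed.

\begin{thm}\label{thm:cells}
Assume \eqref{eq:hard}, and take $\ell$ and $D$ from Proposition~\ref{prop:loss} with any $k$ such that $\sigma=\de-1/(k+1)>0$. Suppose that $c_*$ is almost surely constant on each cell of a finite partition of $\xx$, and that each cell has probability at least $\pi>0$. Let $\widehat f$ minimize the empirical surrogate risk among the functions that are constant on the cells. Then, for all $T$ and $n$,
$$
 \E\,\rr(D\widehat f)-\rr_*\le2\exp(-n\pi\sigma^2/16).
$$
\end{thm}
\begin{proof}
Fix a cell, and let $y_*$ be its Bayes class. The law of $Y$ given that $X$ is in the cell lies in $\Delta_\de(y_*)$, since this set is closed and convex. Condition on the number $N$ of sample points in the cell. If $N\ge1$, then $\widehat f=h(\widehat p)$ on the cell, where $\widehat p$ is the empirical law of their labels.

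By \cite{massart}, an empirical distribution function based on $N$ independent observations is at uniform distance more than $\eps$ from the true one with probability at most $2e^{-2N\eps^2}$. If the distance is at most $\sigma/4$, each class probability is estimated within $\sigma/2$. Then $\widehat p\in\Delta_{1/(k+1)}(y_*)$, and the cell is decoded as $y_*$. So the cell is decoded wrongly with conditional probability at most $2e^{-N\sigma^2/8}$, a bound that also holds for $N=0$.

Since $N$ is binomial, $\E e^{-sN}\le\exp(-n\pi(1-e^{-s}))\le\exp(-n\pi s/2)$ for $0\le s\le1$. Take $s=\sigma^2/8$, and sum over the cells, weighted by their probabilities.
\end{proof}

The optimal dimension $k=\lceil1/\de\rceil-1$ is allowed in Theorem~\ref{thm:cells} whenever $1/\de$ is not an integer. Otherwise one more output is enough.

\section{An example}\label{sec:example}

The gain over independent quantiles can be checked by hand. Take $T=6$, $k=2$, and
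$$
 p=(.05,\ .05,\ .50,\ .10,\ .15,\ .15),\qquad p'=(.15,\ .15,\ .10,\ .50,\ .05,\ .05).
$$
Both distributions have margin $0.35>1/3$, and their Bayes classes are $3$ and $4$. For both, the quantiles of levels $1/3$ and $2/3$ are the classes $3$ and $4$. No decoder of these two quantiles can be right on both.

In the construction of Section~\ref{sec:chain} we have $P_0=4/9$, and \eqref{eq:gamma} holds with $\beta=7/4$ and $\ga=0.32$. There is one cut and one median. For both distributions the cut falls in class $3$, so classes $1$ and $2$ get no weight and class $3$ gets the extra weight $\beta$. Under $p$, class $3$ has weighted mass at least $0.875$, against $0.4$ on its right, and it is the median. Under $p'$, class $3$ has weighted mass at most $0.08+0.175=0.255$, class $4$ has $0.5$, and the last two classes have $0.1$ together. The median is now class $4$.

\section{Conclusions}\label{sec:conclusions}

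A hard margin does more than speed up convergence: when classes are many, it determines the size of the smallest convex surrogate. The dimension $T-1$ of the simplex code can be replaced by $\lceil1/\de\rceil-1$, and by nothing smaller. Smoothness and strong convexity cost no additional coordinate, and exponential rates still hold.

Two questions remain. First, below the threshold on $T$ in Theorem~\ref{thm:main} we know $k(T,\de)$ in general only up to an absolute factor. In particular, we do not know the range of margins for which the simplex code is exactly optimal. Second, the coordinates of our loss live on very different scales, so the loss is poorly conditioned and we make no claim of computational efficiency. It would be useful to know how many outputs are needed when the condition number must stay bounded, or grow slowly, as $T$ increases.

\end{document}
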